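# When One Fit Is Enough: The Gradient Complexity of Leave-One-Out Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leave-one-out cross-validation is defined by $n$ refits of a model. We determine, up to logarithmic factors, how many component gradients it requires for smooth Lipschitz convex losses with a strongly convex regularizer and condition number $\kappa\le n$. Let $\delta$ be the accuracy relative to the stability bound on the gap between cross-validation and training error. The cross-validation score has complexity $\widetilde\Theta(n+\min\{\kappa/\delta^2,n^2\})$, and the list of all $n$ held-out losses or models has complexity $\widetilde\Theta(n\min\{\kappa/\delta^2,n\})$. The lower bounds hold for all randomized algorithms, in dimension $O(\log n)$, even if Hessians are available. The upper bounds build on VR-SGD, which takes the epoch average as its snapshot and the last iterate as its starting point. For $\kappa=n$, our results show that computing the score to accuracy $n^{-1/2}$ is as hard as doing all $n$ refits. This barrier disappears for independent high-dimensional data. There, under a second-moment condition, $\lceil\log_2 n\rceil$ nested fits give an unbiased estimate of the score with error $O(\sqrt{\log n/n})$, and accuracy $\delta$ costs only $\widetilde O(n+1/\delta^2)$ gradients.

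## 1 Introduction

Consider the regularized empirical risk and its versions with a set $B\subseteq[n]$ of examples held out:
$$
F(x)=\frac1n\sum_{j=1}^n f_j(x)+g(x),\qquad F^{-B}(x)=\frac1n\sum_{j\notin B}f_j(x)+g(x),\qquad x\in\mathbb R^d. \tag{1}
$$
The losses $f_j$ are convex, $L$-smooth and $G$-Lipschitz. The regularizer $g$ is $\mu$-strongly convex, and $\kappa=L/\mu$. A typical case is logistic regression with a ridge or elastic-net penalty. Write $x^*$ and $x^{-B}$ for the minimizers, and $x^{-i}$ for $x^{-\{i\}}$. The *held-out losses* and the *leave-one-out score* [1] are
$$
\mathrm{LO}_i=f_i(x^{-i}),\qquad \mathrm{CV}=\frac1n\sum_{i=1}^n \mathrm{LO}_i. \tag{2}
$$
The score is used for risk estimation and model selection. The individual refits are used in predictive inference [2].

The score is always within $\Delta=G^2/(\mu n)$ of the training error, so we measure errors in units of $\Delta$. The cost of one fit is well understood [3, 4, 5]. We ask for the cost of (2) at error $\delta\Delta$, and in particular when it is comparable to the cost of one fit.

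### 1.1 Cross-Validation by Refitting

Refitting every fold with SVRG [3, 4] takes $\widetilde O(n(n+\kappa))$ gradients. If only the score is needed, one can refit a random sample of $\delta^{-2}$ folds, as in [6], for a total of $\widetilde O((n+\kappa)/\delta^2)$. TreeCV [7] shares work among the folds at a logarithmic overhead, but it validates an incremental learner and not the minimizer of (1). Using a fixed number of large folds is cheap, but it introduces a bias that persists when the dimension is proportional to $n$ [8].

### 1.2 Approximate Cross-Validation

A second line of work replaces each refit by a Newton step or an influence function [8, 9, 10]. With fixed strong convexity and Lipschitz Hessians, this approximates the score to order $n^{-2}$ [11]. Later methods follow the training trajectory [12] or randomize the linear algebra [13]. All of these use second-order information, and the linearization leaves an error that more computation does not remove. Guarantees in high dimension also rely on distributional assumptions such as Gaussian features [8].

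This literature aims at cross-validation for the price of one fit. We know of no earlier oracle lower bound for the task, so it has been unclear when that aim can be met.

### 1.3 Our Contributions

The following bounds hold for $1\le\kappa\le n$. Tildes hide powers of $\log(n/\delta)$.

| Output | Data | Upper bound | Lower bound |
|---|---|---|---|
| Score | arbitrary | $\widetilde O(n+\min\{\kappa/\delta^2,n^2\})$ | $\Omega(n+\min\{\kappa/\delta^2,n^2\})$ |
| All losses or all models | arbitrary | $\widetilde O(n\min\{\kappa/\delta^2,n\})$ | $\Omega(n\min\{\kappa/\delta^2,n\})$ |
| Score | i.i.d., effective dimension $\Omega(n)$ | $\widetilde O(n+1/\delta^2)$ | |

- **Algorithms for arbitrary data** (Theorems 2 and 3). They improve on refitting by a factor of up to $n/\kappa$, and use only gradients and values. The score costs as little as one fit, up to logarithms, whenever $\delta\ge\sqrt{\kappa/n}$.
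- **Matching lower bounds** (Theorem 5). As an example, take $G=L=1$ and the statistical accuracy $n^{-1/2}$. The complexity of the score is then $\widetilde\Theta(n+\kappa^3/n)$. One fit is enough up to $\kappa=n^{2/3}$, and at $\kappa=n$ nothing is substantially better than $n$ refits.
- **A near-linear algorithm for random data** (Theorem 4). In the proportional regime, where $\kappa$ and the dimension are of order $n$, accuracy $n^{-1/2}$ costs $O(n\log^3 n)$ gradients. Refitting costs order $n^2$ there. No Gaussian design, label model or third derivative is needed.

## 2 Preliminary and Related Work

Norms are Euclidean, and $n\ge2$. A *query* $(j,x)$ returns $f_j(x)$ and $\nabla f_j(x)$. The regularizer is known, and its proximal map is free. Put
$$
x^\circ=\arg\min g=x^{-[n]},\qquad r=\frac{G}{\mu n},\qquad \Delta=Gr .
$$

### 2.1 Basic Assumptions

**Assumption 1 (Losses).** Each $f_j:\mathbb R^d\to\mathbb R$ is convex, $L$-smooth and $G$-Lipschitz.

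**Assumption 2 (Regularizer).** The function $g$ is proper, closed and $\mu$-strongly convex, and $\kappa=L/\mu\ge1$.

These two assumptions hold throughout. For $\delta\in(0,1]$ we consider three tasks.

- *Score:* output $\widehat C$ with $\mathbb E(\widehat C-\mathrm{CV})^2\le\delta^2\Delta^2$.
- *Losses:* output $\widehat{\mathrm{LO}}_1,\dots,\widehat{\mathrm{LO}}_n$ with $\frac1n\sum_i\mathbb E(\widehat{\mathrm{LO}}_i-\mathrm{LO}_i)^2\le\delta^2\Delta^2$.
- *Models:* output $\hat x_1,\dots,\hat x_n$ with $\frac1n\sum_i\mathbb E\|\hat x_i-x^{-i}\|^2\le\delta^2r^2$.

The models give the losses with $n$ more queries, and the losses give the score by averaging. The next assumption is used only in Sections 3.3 and 4.3, where expectations also include the data.

**Assumption 3 (Effective dimension $D$).** The $f_j$ are independent copies of a random function $f$ with $\mathbb E|f(0)|<\infty$, and
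$$
\mathbb E\big(f(x)-f(x')\big)^2\le \frac{G^2}{D}\|x-x'\|^2\qquad\text{for all }x,x'.
$$

For example, let $f$ be a smooth convex $1$-Lipschitz loss of $\langle a,x\rangle$, with arbitrary labels and $\|a\|\le G$. The inequality holds whenever $\mathbb E\,aa^\top\preceq(G^2/D)I$. Isotropic features on the sphere of radius $G$ have $D=d$.

### 2.2 Related Work

Our fitting routine is derived from Shang's VR-SGD [14], and its one-step analysis follows that paper. Estimating the snapshot gradient from growing batches appears in [15, 16], and nesting several reference points appears in [17]. The closest use of a trained model as a control variate is the unlearning method of Van Waerebeke et al. [18]. It has an $O(1/\text{error})$ rate for a single removal. Combining such a rate with subsampled folds would cost order $\delta^{-4}$ for the score, where we obtain $\delta^{-2}$.

Our score estimators are multilevel Monte Carlo estimators [19], which were applied to minimizers in [20]. The martingale in Section 4.3 is related to progressive validation [21]. Stability analyses of cross-validation include [22, 23]. An $O(1/n)$ mean squared error for the full leave-one-out score in the proportional regime is proved in [24].

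The lower bound places hidden features in nearly orthogonal directions, as Feldman [25] did for generalization. Its last step uses the standard methods of Le Cam and Assouad [26].

## 3 Variance-Reduced Cross-Validation

### 3.1 Anchor, Snapshot and Starting Point

In VR-SGD, the point used for variance reduction differs from the point at which the next epoch starts. We keep both and add a third point, the *anchor* $y$.

- The anchor is a point whose full gradient is already known. One anchor serves all $n$ folds.
- The snapshot is the average of the preceding epoch. Its gradient is estimated from a batch of differences to the anchor.
- The starting point is the last iterate, so the run is never restarted.

Fix $B$. Let $\phi_j=f_j$ for $j\notin B$ and $\phi_j=0$ for $j\in B$, and put $\phi=\frac1n\sum_j\phi_j$. Then $F^{-B}=\phi+g$.

> **Algorithm 1: Anchored VR-SGD**
>
> **Input:** $B$, an anchor $y\in\operatorname{dom}g$, the vector $\nabla\phi(y)$, and the number of epochs $S$.
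>
> **Initialize:** $\eta=1/(19L)$, $m=\lceil172\kappa\rceil$, $b_s=\lceil9\kappa2^s\rceil$, and $x^1_0=\tilde x^0=y$.
>
> For $s=1,\dots,S$:
>
> 1. If $b_s\ge n$, set $w^s=\nabla\phi(\tilde x^{s-1})$. Otherwise draw $j_1,\dots,j_{b_s}$ independently and uniformly from $[n]$, and set
> $$w^s=\nabla\phi(y)+\frac1{b_s}\sum_{t=1}^{b_s}\big[\nabla\phi_{j_t}(\tilde x^{s-1})-\nabla\phi_{j_t}(y)\big].$$
> 2. For $k=0,\dots,m-1$, draw a fresh uniform $j\in[n]$ and set
> $$v=\nabla\phi_j(x^s_k)-\nabla\phi_j(\tilde x^{s-1})+w^s,\qquad x^s_{k+1}=\operatorname{prox}_{\eta g}(x^s_k-\eta v).$$
> 3. Set $\tilde x^s=\frac1m\sum_{k=1}^m x^s_k$ and $x^{s+1}_0=x^s_m$.
>
> **Output:** $\tilde x^0,\dots,\tilde x^S$.

### 3.2 The Algorithm for Arbitrary Data

We first train once. Run Algorithm 1 with $B=\emptyset$ and anchor $x^\circ$ for $\lceil2\log_2n\rceil$ epochs. Call the last snapshot $y$, and query every $f_j$ at $y$.

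A *run on fold $i$* is Algorithm 1 with $B=\{i\}$ and anchor $y$. Its input gradient is the stored full gradient minus $\nabla f_i(y)/n$. Denote its snapshots by $\tilde x_i^s$.

To obtain the models, we make one run on each fold. To obtain the score, we make many short runs and a few long ones, with each snapshot serving as a control variate for the next.

> **Algorithm 2: Score for arbitrary data**
>
> Set $S=\lceil\log_2(8/\delta^2)\rceil$ and $N_s=\lceil48S2^{-s}/\delta^2\rceil$.
>
> 1. Train once to obtain $y$.
> 2. For $s=1,\dots,S$, repeat the following independently $N_s$ times. Draw $i$ uniformly, run $s$ epochs on fold $i$, and record $Y_s=f_i(\tilde x_i^s)-f_i(\tilde x_i^{s-1})$. Let $\overline Y_s$ be the mean of the records.
>
> **Output:** $\widehat C=\frac1n\sum_if_i(y)+\sum_{s=1}^S\overline Y_s$.

### 3.3 The Algorithm for Random Data

When $\kappa\approx n$, even one epoch costs as much as a pass over the data. We then apply the same progressive correction to the size of the held-out set.

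Let $J=\lceil\log_2n\rceil$, and draw a uniform permutation $\pi$ of $[n]$. For $0\le\ell\le J$, let $B_\ell$ consist of its first $\min\{2^\ell,n\}$ entries, and put $B_{-1}=\emptyset$. Set $T_\ell=B_\ell\setminus B_{\ell-1}$ and $z_\ell=x^{-B_\ell}$, so that $z_J=x^\circ$. Define
$$
Z=\frac1n\sum_{i=1}^nf_i(x^\circ)+\sum_{\ell=0}^{J-1}\frac1{|T_\ell|}\sum_{i\in T_\ell}\big[f_i(z_\ell)-f_i(z_{\ell+1})\big]. \tag{3}
$$
Each correction is evaluated on examples that neither of its two models has seen. The late corrections have few test examples, but their two models are close.

> **Algorithm 3: Score for random data**
>
> Set $V=6J/D+8n/D^2$, $N=\lceil4V/\delta^2\rceil$ and $S=\lceil2\log_2(4Jn/\delta)\rceil$.
>
> For each of $N$ independent permutations, approximate $z_0,\dots,z_{J-1}$ by the last snapshots of $S$-epoch runs of Algorithm 1 with anchor $x^\circ$, and evaluate (3) at these points.
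>
> **Output:** the mean of the $N$ values.

### 3.4 Complexity Analysis

Epoch $s$ uses at most $2m+2\min\{b_s,n\}$ queries. Given its input gradient, an $S$-epoch run therefore costs
$$
O\big(\min\{\kappa2^S,\ (n+\kappa)S\}\big) \tag{4}
$$
queries. In particular, the initial training costs $O((n+\kappa)\log n)$.

## 4 Convergence Analysis

We begin with a standard perturbation bound.

**Lemma 1 (Perturbation).** If $B'\subseteq B$, then
$$
\|x^{-B'}-x^{-B}\|\le\frac1{\mu n}\Big\|\sum_{j\in B\setminus B'}\nabla f_j(x^{-B})\Big\|.
$$
In particular, $\|x^{-i}-x^*\|\le r$ and $|\mathrm{LO}_i-f_i(x^*)|\le\Delta$.

*Proof.* The vector $\frac1n\sum_{j\in B\setminus B'}\nabla f_j(x^{-B})$ is a subgradient of $F^{-B'}$ at $x^{-B}$, and $0$ is a subgradient at $x^{-B'}$. The subdifferential of $F^{-B'}$ is $\mu$-strongly monotone, which gives the bound. ∎

### 4.1 Convergence Properties of a Single Run

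Fix $B$, and define
$$
H(x)=F^{-B}(x)-F^{-B}(x^{-B}),\qquad U(x)=\frac19H(x)+\frac{19L}2\|x-x^{-B}\|^2 .
$$
Let $e^s=w^s-\nabla\phi(\tilde x^{s-1})$ be the error in the snapshot gradient.

**Lemma 2 (Variance bound, cf. [4]).** For $x,x'\in\operatorname{dom}g$,
$$
\frac1n\sum_j\|\nabla\phi_j(x)-\nabla\phi_j(x')\|^2\le4L\,[H(x)+H(x')].
$$

**Lemma 3 (One step).** Put $E_s=\mathbb E\|e^s\|^2/(2\mu)$ and $c_s=\frac19\mathbb EH(\tilde x^{s-1})+E_s$. Then
$$
\tfrac89\,\mathbb EH(x^s_{k+1})+\mathbb EU(x^s_{k+1})\le\mathbb EU(x^s_k)+c_s. \tag{5}
$$

The proofs are in Appendices A and B. The linear rate in [14] assumes a relation between the gaps of the starting point and the snapshot. We avoid that assumption by using (5) once for each of the two points.

**Theorem 1 (Single run).** Algorithm 1 satisfies $\mathbb EH(\tilde x^s)\le2^{-s}H(y)$ for every $s\ge0$.

*Proof.* Let $M_s=\mathbb EU(x_0^s)/m+c_s$. Summing (5) over an epoch and using convexity bounds the snapshot:
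$$
\mathbb EH(\tilde x^s)\le\tfrac98M_s. \tag{6}
$$
Strong convexity gives $U\le(\frac19+19\kappa)H\le\frac m9H$. Thus (5) also implies
$$
(1+8/m)\,\mathbb EU(x^s_{k+1})\le\mathbb EU(x^s_k)+c_s .
$$
Unrolling this and using $(1+8/m)^m\ge9$ bounds the last iterate:
$$
\frac{\mathbb EU(x^s_m)}m\le\frac{\mathbb EU(x^s_0)}{9m}+\frac{c_s}8\le\frac{M_s}8. \tag{7}
$$
Since $x_0^{s+1}=x_m^s$, inequalities (6) and (7) yield $M_{s+1}\le M_s/4+E_{s+1}$.

Write $\Gamma=H(y)$. Then $M_1\le\frac29\Gamma+E_1$. Whenever $\mathbb EH(\tilde x^{s-1})\le\Gamma$, Lemma 2 gives
$$
E_s\le\frac{8L\Gamma}{2\mu b_s}\le\frac49\,\Gamma2^{-s}.
$$
This also holds when $b_s\ge n$, because then $e^s=0$. By induction, $M_s\le\frac89\Gamma2^{-s}$, and (6) gives $\mathbb EH(\tilde x^s)\le\Gamma2^{-s}$. ∎

For every $B$,
$$
H(x^\circ)\le\max_{t\ge0}\big(Gt-\tfrac\mu2t^2\big)=\frac{G^2}{2\mu}. \tag{8}
$$
Hence the trained anchor satisfies $\mathbb E[F(y)-F(x^*)]\le G^2/(2\mu n^2)=\mu r^2/2$.

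### 4.2 Convergence Properties for Arbitrary Data

**Lemma 4 (Runs on a fold).** For every $i$ and $s\ge0$, we have $\mathbb E\|\tilde x_i^s-x^{-i}\|^2\le4r^22^{-s}$. The expectation includes the initial training.

*Proof.* Put $\epsilon_0=F(y)-F(x^*)$, $t_1=\|x^{-i}-x^*\|$ and $t_2=\|y-x^*\|$. Since $G/n=\mu r$,
$$
\begin{aligned}
F^{-i}(y)-F^{-i}(x^{-i})&=F(y)-F(x^{-i})+\tfrac1n\big[f_i(x^{-i})-f_i(y)\big]\\
&\le\epsilon_0-\tfrac\mu2t_1^2+\mu r(t_1+t_2)\le2\epsilon_0+\mu r^2 .
\end{aligned}
$$
The last step uses $rt\le(r^2+t^2)/2$ and $\mu t_2^2/2\le\epsilon_0$. The expected initial gap is therefore at most $2\mu r^2$. Apply Theorem 1 conditionally on $y$, and then strong convexity. ∎

**Theorem 2 (Models and losses).** One run of $\lceil\log_2(4/\delta^2)\rceil$ epochs on each fold solves all three tasks. The total number of queries is
$$
O\Big((n+\kappa)\log n+n\min\Big\{\frac\kappa{\delta^2},\ (n+\kappa)\log\frac2\delta\Big\}\Big).
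$$

*Proof.* Combine Lemma 4 with (4). ∎

**Theorem 3 (Score).** Algorithm 2 solves the score task with
$$
O\Big((n+\kappa)\log n+\frac\kappa{\delta^2}\log^2\frac2\delta\Big)
$$
queries.

*Proof.* Condition on $y$. Since $\tilde x_i^0=y$, the means of the levels telescope:
$$
\mathbb E[\widehat C\mid y]=\frac1n\sum_i\mathbb E[f_i(\tilde x_i^S)\mid y].
$$
By Lemma 4, the squared conditional bias has expectation at most $4\Delta^22^{-S}\le\delta^2\Delta^2/2$. The same lemma gives
$$
\mathbb EY_s^2\le G^2\big(8r^22^{-s}+8r^22^{-(s-1)}\big)=24\Delta^22^{-s}.
$$
The records are independent given $y$. The expected conditional variance is therefore at most $\sum_s24\Delta^22^{-s}/N_s\le\delta^2\Delta^2/2$.

By (4), the runs cost $O(\sum_sN_s\kappa2^s)=O(\kappa S^2/\delta^2+\kappa2^S)$ queries. ∎

Taking the better of Theorems 2 and 3 gives the first upper bound in the table.

### 4.3 Convergence Properties for Random Data

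We first analyze (3) with exact minimizers.

**Lemma 5 (Unbiasedness).** For every fixed data set, $\mathbb E_\pi Z=\mathrm{CV}$.

*Proof.* Let $C_\ell=\mathbb E_\pi\,|B_\ell|^{-1}\sum_{i\in B_\ell}f_i(z_\ell)$. Given $B_\ell$, the set $T_\ell$ is a uniform subset of $B_\ell$ of a fixed size. Given only $B_{\ell+1}$, it is a uniform subset of $B_{\ell+1}$ of that size. The $\ell$-th correction in (3) therefore has mean $C_\ell-C_{\ell+1}$. Finally, $C_0=\mathrm{CV}$ and $C_J=\frac1n\sum_if_i(x^\circ)$. ∎

Under Assumption 3, let $R(x)=\mathbb Ef(x)$ be the population risk, and put
$$
Q=R(x^*)+\frac1n\sum_if_i(x^\circ)-R(x^\circ).
$$
This quantity depends on the data but not on $\pi$.

**Lemma 6 (Variance of one chain).** Under Assumption 3, with $V=6J/D+8n/D^2$,
$$
\mathbb E(Z-\mathrm{CV})^2\le\mathbb E(Z-Q)^2\le V\Delta^2 .
$$

*Proof.* The first inequality follows from Lemma 5, because the conditional mean minimizes the conditional squared error.

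For the second, fix $\pi$ and put $\nu=G^2/D$. By Jensen's inequality, $R$ is $\sqrt\nu$-Lipschitz. Hence $\|\mathbb E\nabla f(x)\|^2\le\nu$ for every $x$. Define
$$
\xi_\ell=\frac1{|T_\ell|}\sum_{i\in T_\ell}\big[f_i(z_\ell)-f_i(z_{\ell+1})\big]-\big[R(z_\ell)-R(z_{\ell+1})\big].
$$
The risks telescope, so
$$
Z-Q=\sum_{\ell=0}^{J-1}\xi_\ell+R(z_0)-R(x^*). \tag{9}
$$

Let $\mathcal F_\ell$ be generated by $\{f_j:j\notin B_\ell\}$. Both $z_\ell$ and $z_{\ell+1}$ are $\mathcal F_\ell$-measurable, and the losses indexed by $T_\ell$ are independent of $\mathcal F_\ell$. Thus $\xi_\ell$ is $\mathcal F_{\ell-1}$-measurable and $\mathbb E[\xi_\ell\mid\mathcal F_\ell]=0$. The $\xi_\ell$ are therefore orthogonal, and Assumption 3 gives
$$
\mathbb E\xi_\ell^2\le\frac{\nu\,\mathbb E\|z_\ell-z_{\ell+1}\|^2}{|T_\ell|}.
$$

The block $T_{\ell+1}$ has at most $2^\ell$ elements, and its losses are independent of $z_{\ell+1}$. Lemma 1 then gives
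$$
\mathbb E\|z_\ell-z_{\ell+1}\|^2\le\frac{2^\ell G^2+4^\ell\nu}{(\mu n)^2}.
$$
Since $|T_\ell|\ge2^{\ell-1}$ for $\ell<J$, we obtain $\mathbb E\xi_\ell^2\le2\Delta^2(1/D+2^\ell/D^2)$. Summing and using $2^J<2n$,
$$
\mathbb E\Big(\sum_\ell\xi_\ell\Big)^2\le2\Delta^2\Big(\frac JD+\frac{2n}{D^2}\Big).
$$
Also, $(R(z_0)-R(x^*))^2\le\nu r^2=\Delta^2/D$. Substitute both bounds into (9), using $(a+b)^2\le2a^2+2b^2$ and $J\ge1$. ∎

**Theorem 4 (Score for random data).** Under Assumption 3, Algorithm 3 solves the score task with
$$
O\Big(\Big(1+\frac V{\delta^2}\Big)(n+\kappa)\log n\,\log\frac n\delta\Big)
$$
queries. If $D=\Omega(n)$ and $\kappa=O(n)$, this is $O\big((n+\delta^{-2}\log n)\log n\log(n/\delta)\big)$.

*Proof.* Given the data, the $N$ exact values of (3) are independent and have mean $\mathrm{CV}$. By Lemma 6, their average has root mean squared error at most $\Delta\sqrt{V/N}\le\delta\Delta/2$.

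By Theorem 1 and (8), each computed model is within $(G/\mu)2^{-S/2}$ of $z_\ell$ in root mean square. Each model occurs in at most two of the averages in (3). By Minkowski's inequality, using the computed models adds an error of at most
$$
2JG\cdot\frac G\mu\,2^{-S/2}=2Jn\Delta\,2^{-S/2}\le\frac{\delta\Delta}2 .
$$
There are $NJ$ runs, and each costs $O((n+\kappa)S)$ queries. ∎

The same argument shows that a single chain estimates the risk of the fully trained model.

**Corollary 1 (Risk from $\lceil\log_2n\rceil$ fits).** Under Assumption 3,
$$
\mathbb E\big(Z-R(x^*)\big)^2\le2V\Delta^2+\frac{2\operatorname{Var}f(x^\circ)}n .
$$

*Proof.* Combine Lemma 6 with $\mathbb E(Q-R(x^*))^2=\operatorname{Var}f(x^\circ)/n$. ∎

For logistic regression with an elastic-net penalty, $x^\circ=0$ and $f(x^\circ)$ is constant. If $D=\Omega(n)$ and $\Delta=O(1)$, the mean squared error is then $O(\log n/n)$.

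## 5 Lower Bounds

An oracle is *local* if its answer to $(j,x)$ is determined by $f_j$ on an arbitrarily small neighborhood of $x$. Values, gradients, and all higher derivatives that exist at $x$ may thus be returned. Algorithms may be adaptive and randomized, and may query any point.

**Theorem 5 (Lower bounds).** There is a universal constant $c>0$ with the following property. Let $n\ge2^{15}$ be even, $1\le\kappa\le n$, $0<\delta\le2^{-12}$, $d\ge400\ln n$ and $g=\frac\mu2\|\cdot\|^2$. For any local oracle, the worst-case expected number of queries is at least

(a) $c\,(n+\min\{\kappa/\delta^2,n^2\})$ for the score task;

(b) $c\,n\min\{\kappa/\delta^2,n\}$ for the losses task.

Part (b) also holds for the models task with a smaller $c$, because the models give the losses with $n$ more queries and $\kappa/\delta^2\ge2^{24}$.

### 5.1 The Hard Instances

We hide an $n\times n$ binary matrix in the losses. Each held-out loss will depend on a row sum, while each query reveals only one entry.

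Choose $n/2$ unit vectors whose pairwise inner products are at most $1/10$ in absolute value. Random sign vectors have this property with positive probability, since by Hoeffding's inequality the failure probability is at most $\frac{n^2}4e^{-d/200}<1$. Together with their negatives, they form unit vectors $u_1,\dots,u_n$ with
$$
\sum_iu_i=0,\qquad\langle u_i,u_k\rangle\le\tfrac1{10}\quad(i\ne k).
$$

Set $\gamma=G/2$, $\rho=\gamma/(\mu n)$ and $\theta=3\rho/4$. For a binary matrix $\omega$ with zero diagonal, define
$$
\mathcal C_j=\{x:\ \|x\|\le\rho,\ \ \langle u_i,x\rangle\le\theta\text{ for every }i\text{ with }\omega_{ij}=1\},
$$
$$
f_j(x)=\gamma\langle u_j,x\rangle+h\big(\operatorname{dist}(x,\mathcal C_j)\big).
$$
Here $h(t)=Lt^2/2$ for $t\le\gamma/L$, and $h(t)=\gamma t-\gamma^2/(2L)$ otherwise.

The second term of $f_j$ is the Moreau envelope of $\gamma\operatorname{dist}(\cdot,\mathcal C_j)$ with parameter $1/L$. It is convex, $L$-smooth and $\gamma$-Lipschitz, so Assumption 1 holds.

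**Lemma 7 (Held-out losses).** Let $q=\kappa/n$, $\psi(K)=1/(1+qK)$ and $K_i=\sum_j\omega_{ij}$. Then
$$
\mathrm{LO}_i=\frac\Delta{16}\big(3+\psi(K_i)\big).
$$

*Proof.* Consider $x=tu_i$ with $\theta\le t\le\rho$. If $\omega_{ij}=0$, then $x\in\mathcal C_j$. If $\omega_{ij}=1$, its projection onto $\mathcal C_j$ is $\theta u_i$, at distance $t-\theta\le\rho/4\le\gamma/L$. Since $\sum_{j\ne i}u_j=-u_i$ and $\omega_{ii}=0$,
$$
\nabla F^{-i}(tu_i)=\mu\big[t-\rho+qK_i(t-\theta)\big]u_i .
$$
This vanishes at $t=\theta+(\rho-\theta)\psi(K_i)\in[\theta,\rho]$, which identifies $x^{-i}$. This point belongs to $\mathcal C_i$, so $\mathrm{LO}_i=\gamma t$. Finally, $\gamma\rho=\Delta/4$. ∎

**Lemma 8 (One entry per query).** For every $x$ there is an index $i(x)$, not depending on $\omega$, such that on a neighborhood of $x$ each $f_j$ depends on $\omega$ only through $\omega_{i(x),j}$.

*Proof.* Let $\Pi$ be the projection onto the ball of radius $\rho$, and let $i=i(x)$ maximize $\langle u_i,\Pi x\rangle$. For $k\ne i$ we have $\|u_i+u_k\|\le\sqrt{2.2}<1.49$, so $\langle u_k,\Pi x\rangle<0.745\rho$. Since $\Pi$ is nonexpansive, every $x'$ within $0.005\rho$ of $x$ satisfies $\langle u_k,\Pi x'\rangle\le\theta$ for all $k\ne i$.

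Let $\mathcal C'$ be the ball if $\omega_{ij}=0$, and the ball intersected with $\{\langle u_i,\cdot\rangle\le\theta\}$ if $\omega_{ij}=1$. Then $\mathcal C_j\subseteq\mathcal C'$. Let $z$ be the projection of $x'$ onto $\mathcal C'$. We show that $z\in\mathcal C_j$.

If $\Pi x'\in\mathcal C'$, then $z=\Pi x'\in\mathcal C_j$. Otherwise $\omega_{ij}=1$ and the half-space constraint is active, so $\langle u_i,z\rangle=\theta$. For $k\ne i$, this gives $\langle u_k,z\rangle\le1.49\rho-\theta\le\theta$, and again $z\in\mathcal C_j$.

Thus $\operatorname{dist}(x',\mathcal C_j)=\operatorname{dist}(x',\mathcal C')$, which depends only on $\omega_{ij}$. ∎

### 5.2 Reduction to Testing

For $\tau\in(0,1]$, put $p_0=1/(4\kappa)$ and $p_1=(1+\tau)/(4\kappa)$. Let $\bar\psi(p)=\mathbb E\psi(K)$ for $K\sim\operatorname{Bin}(n-1,p)$.

**Lemma 9 (Two distributions for a row).** We have
$$
\bar\psi(p_0)-\bar\psi(p_1)\ge\frac\tau{32},\qquad \mathrm{KL}\big(\mathrm{Ber}(p_1)\,\|\,\mathrm{Ber}(p_0)\big)\le\frac{\tau^2}{3\kappa}.
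$$
Moreover, $\operatorname{Var}\psi(K)\le q/2$ for both $p=p_0$ and $p=p_1$.

The proof is in Appendix C.

*Proof of Theorem 5.* By Lemma 8, each query can be simulated by reading one entry of $\omega$. Let $\mathcal Q$ bound the expected number of queries on every instance.

**(a)** Set $\tau^2=2^{14}(512\delta^2+\kappa/n^2)$, which is at most $1$. Under hypothesis $\sigma\in\{0,1\}$, draw the off-diagonal entries independently from $\mathrm{Ber}(p_\sigma)$.

By Lemma 7, $\widehat\Psi=16\widehat C/\Delta-3$ estimates $\frac1n\sum_i\psi(K_i)$ with mean squared error at most $256\delta^2$. The rows are independent, so Lemma 9 gives
$$
\mathbb E_\sigma\big(\widehat\Psi-\bar\psi(p_\sigma)\big)^2\le512\delta^2+\kappa/n^2=2^{-14}\tau^2 .
$$
Choose the hypothesis whose mean is nearer to $\widehat\Psi$. An error requires a deviation of at least $\tau/64$, so by Markov's inequality it has probability at most $1/4$ under each hypothesis. The two laws of the transcript thus have total variation distance at least $1/2$. By Pinsker's inequality, their divergence is at least $1/2$.

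The first read of an off-diagonal entry is a fresh Bernoulli sample, and other reads add nothing. By the chain rule, the divergence is at most $\mathcal Q\tau^2/(3\kappa)$. Therefore
$$
\mathcal Q\ge\frac{3\kappa}{2\tau^2}=\Omega\big(\min\{\kappa/\delta^2,n^2\}\big).
$$

For the term $n$, take all losses equal to zero. If $\mathcal Q<n/2$, some index $j$ is left unqueried with probability above $1/2$. The output is at most $2\delta\Delta$ in absolute value with probability at least $3/4$. Replacing $f_j$ by a sufficiently large constant then violates the accuracy requirement. Hence $\mathcal Q\ge n/2$.

**(b)** Decreasing $L$ shrinks the class of losses and leaves $\Delta$ unchanged. We may therefore replace $\kappa$ by $\min\{\kappa,2^{-15}n\}\ge1$. Since $\delta\le2^{-12}$, this does not change $\min\{\kappa/\delta^2,n\}$.

Set $\tau^2=2^{14}(512\delta^2+q)\le1$. Draw independent fair bits $\sigma_1,\dots,\sigma_n$, and fill the off-diagonal entries of row $i$ independently from $\mathrm{Ber}(p_{\sigma_i})$. With $\widehat\psi_i=16\widehat{\mathrm{LO}}_i/\Delta-3$,
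$$
\frac1n\sum_i\mathbb E\big(\widehat\psi_i-\bar\psi(p_{\sigma_i})\big)^2\le512\delta^2+q=2^{-14}\tau^2 .
$$
The nearest-mean tests for the bits have average error probability at most $1/4$.

Let $P_{i,a}$ be the law of the transcript given $\sigma_i=a$. The average over $i$ of the total variation distance between $P_{i,1}$ and $P_{i,0}$ is at least $1/2$. Pinsker's and Jensen's inequalities give $\sum_i\mathrm{KL}(P_{i,1}\|P_{i,0})\ge n/2$.

Let $\mathcal Q_i$ count the reads in row $i$. Apply the chain rule with the other bits fixed, and then convexity of the divergence. This gives
$$
\mathrm{KL}(P_{i,1}\|P_{i,0})\le\frac{\tau^2}{3\kappa}\,\mathbb E[\mathcal Q_i\mid\sigma_i=1]\le\frac{2\tau^2}{3\kappa}\,\mathbb E\mathcal Q_i .
$$
Summing over $i$ yields $\mathcal Q\ge3n\kappa/(4\tau^2)=\Omega(n\min\{\kappa/\delta^2,n\})$. ∎

For odd $n$, take $u_n=0$ and let row $n$ of $\omega$ be zero. Only the constants change.

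These instances do not have Lipschitz Hessians, so Theorem 5 is consistent with the guarantees in [11]. It shows that some assumption beyond Assumptions 1 and 2 is necessary for those guarantees. For fixed $G$, $L$ and $\mu$, accuracy $n^{-2}$ otherwise requires $\Omega(n^2)$ queries, even with Hessians.

## 6 Conclusions

We determined the gradient complexity of leave-one-out cross-validation for $\kappa\le n$, up to logarithmic factors. For arbitrary data, anchored VR-SGD attains this complexity, and the score costs as little as one fit down to relative accuracy $\sqrt{\kappa/n}$. For independent data of effective dimension $\Omega(n)$, a logarithmic number of nested fits replaces the $n$ refits.

Several questions remain. We have not closed the logarithmic gaps, and we do not claim tightness for $\kappa>n$. We have not shown that Theorem 4 is optimal below accuracy $n^{-1/2}$. We also do not know whether independence alone, without a large effective dimension, is enough to avoid the lower bound. The constants are not optimized, and we report no experiments.

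## Appendix A: Proof of Lemma 2

Write $\bar x=x^{-B}$. For convex $L$-smooth functions [27, Theorem 2.1.5],
$$
\|\nabla\phi_j(x)-\nabla\phi_j(\bar x)\|^2\le2L\big[\phi_j(x)-\phi_j(\bar x)-\langle\nabla\phi_j(\bar x),x-\bar x\rangle\big].
$$
Since $-\nabla\phi(\bar x)\in\partial g(\bar x)$, we have $-\langle\nabla\phi(\bar x),x-\bar x\rangle\le g(x)-g(\bar x)$. Averaging over $j$ therefore bounds the left side by $2LH(x)$. Apply this at $x$ and at $x'$, and use $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$. ∎

## Appendix B: Proof of Lemma 3

Write $x=x^s_k$, $x^+=x^s_{k+1}$, $\tilde x=\tilde x^{s-1}$ and $\bar x=x^{-B}$. Decompose $v=\nabla\phi(x)+e^s+\zeta$. Conditionally on everything before the current draw, $\mathbb E\zeta=0$, and Lemma 2 gives $\mathbb E\|\zeta\|^2\le4L[H(x)+H(\tilde x)]$.

The point $x^+$ minimizes the $(19L+\mu)$-strongly convex function $z\mapsto\langle v,z\rangle+g(z)+\frac{19L}2\|z-x\|^2$. Hence
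$$
\langle v,x^+-\bar x\rangle+g(x^+)-g(\bar x)\le\tfrac{19L}2\big(\|x-\bar x\|^2-\|x^+-x\|^2\big)-\tfrac{19L+\mu}2\|x^+-\bar x\|^2 .
$$
Smoothness and convexity give
$$
\phi(x^+)-\phi(\bar x)\le\langle\nabla\phi(x),x^+-\bar x\rangle+\tfrac L2\|x^+-x\|^2 .
$$
Adding the two inequalities,
$$
\begin{aligned}
H(x^+)+\tfrac{19L}2\|x^+-\bar x\|^2\le{}&\tfrac{19L}2\|x-\bar x\|^2+\langle\zeta,\bar x-x\rangle\\
&+\big[\langle\zeta,x-x^+\rangle-9L\|x^+-x\|^2\big]\\
&+\big[\langle e^s,\bar x-x^+\rangle-\tfrac\mu2\|x^+-\bar x\|^2\big].
\end{aligned}
$$
The term $\langle\zeta,\bar x-x\rangle$ has mean zero. The first bracket is at most $\|\zeta\|^2/(36L)$, whose conditional mean is at most $\frac19[H(x)+H(\tilde x)]$. The second bracket is at most $\|e^s\|^2/(2\mu)$. The left side equals $\frac89H(x^+)+U(x^+)$, so taking expectations proves (5). ∎

## Appendix C: Proof of Lemma 9

Let $p\le1/(2\kappa)$ and $K'\sim\operatorname{Bin}(n-2,p)$. Differentiating the binomial expectation and using $q\le1$,
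$$
-\bar\psi'(p)=(n-1)\,\mathbb E\frac q{(1+qK')(1+q+qK')}\ge(n-1)\,\mathbb E\frac q{(2+qK')^2}.
$$
We have $q\,\mathbb EK'\le\kappa p\le1/2$. By Jensen's inequality, the right side is at least $(n-1)q/6.25\ge\kappa/8$. Integrating over $[p_0,p_1]$, an interval of length $\tau/(4\kappa)$, gives the first claim.

Bounding the divergence by the $\chi^2$ divergence and using $p_0\le1/4$,
$$
\mathrm{KL}\big(\mathrm{Ber}(p_1)\,\|\,\mathrm{Ber}(p_0)\big)\le\frac{(p_1-p_0)^2}{p_0(1-p_0)}\le\frac{\tau^2}{3\kappa}.
$$
Finally, $\psi$ is $q$-Lipschitz on $[0,\infty)$, so $\operatorname{Var}\psi(K)\le q^2np\le q/2$. ∎
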